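# OUTER MAPS THAT PRESERVE THE SOLVABILITY OF MONOTONE VECTOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Soient $X$ un espace de Banach sans la propriété de Schur et $Y$ un espace de dimension finie, ordonné par un cône fixe. Nous déterminons les applications continues $A$ pour lesquelles l'inéquation variationnelle vectorielle associée à $A\circ T$ admet une solution sur tout convexe faiblement compact non vide $K$, pour tout $T$ continu et monotone sur $K$.

ABSTRACT. Let $X$ be a Banach space without the Schur property and $Y$ a finite dimensional space ordered by a fixed cone. We determine all continuous maps $A:L(X,Y)\to L(X,Y)$ such that the vector variational inequality for $A\circ T$ is solvable on every nonempty weakly compact convex set $K$, whenever $T$ is continuous and monotone on $K$. They are the maps that admit a single affine scalarization on each component of the set where they are nondegenerate. For $Y=\mathbb R$ and linear $A$, this leaves only the positive multiples of the identity and the operators of rank at most one. If moreover $X$ is a Hilbert space and $T$ is continuous, monotone and bounded on bounded sets in all of $X$, the class gains exactly the compact perturbations of positive multiples of the identity.

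**1. Introduction.** Vector variational inequalities go back to Giannessi [7]. Following the scalar work of Huang [9] and of Jou and Yao [10], Ansari [1] extended them by composing the multivalued operator $T$ with a continuous, possibly nonlinear, outer map $A$. His existence theory rests on compactness, and $A$ plays no role in it beyond being continuous.

On sets that are only weakly compact, continuity is not enough. Frasca and Villani [6] gave an affine variational inequality without solution on the ball of a Hilbert space. The classical remedy is monotonicity, by the theorem of Browder [3] and Hartman and Stampacchia [8]; see Konnov and Yao [11] for the vector case. Zeng and Yao [13] and Ceng *et al.* [4] treat problems with an outer map in reflexive spaces, under sufficient conditions that involve $A$ and $T$ jointly. We ask a question about $A$ alone: *which outer maps preserve the solvability of all monotone problems?* We know of no earlier necessary and sufficient condition, even for linear $A$ in Hilbert space.

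Let $X$ be a real Banach space, $Y\neq\{0\}$ a finite dimensional real space, and $C\subset Y$ a closed pointed convex cone with $\operatorname{int}C\neq\emptyset$. Give $L=L(X,Y)$ the operator norm and let $A:L\to L$ be continuous. For a nonempty weakly compact convex set $K\subset X$ and a map $T:K\to 2^L$ with nonempty values, the problem is to find $x_0\in K$ such that for each $x\in K$ some $w\in T(x_0)$ satisfies

$$\langle Aw,x-x_0\rangle\notin-\operatorname{int}C. \tag{P}$$

This is the problem of [1] with a constant cone and $\eta(x,x_0)=x-x_0$. We do not treat moving cones or infinite dimensional $Y$.

Theorem 2.1 answers the question when $X$ fails the Schur property, in particular for every infinite dimensional reflexive $X$. Its sufficiency part is the usual combination of scalarization and Minty's argument. The main point is the converse: if that argument does not apply to $A$, then some monotone problem has no solution.

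**Special cases.**

(i) For $Y=\mathbb R$ and $C=\mathbb R_+$, (P) is the problem of [9, 10]. The admissible maps are those which, on each component of $\{A\neq0\}$, point away from a fixed centre or in a fixed direction (Corollary 2.1).

(ii) For $Aw=w\circ S$ with $S\in L(X,X)$, (P) is the variational-like inequality with kernel $\eta(x,y)=S(x-y)$. In the scalar case, $S$ must be a positive multiple of the identity or have rank at most one (Corollary 2.2).

(iii) In the scalar Hilbert space case, one may restrict attention to operators that are monotone on the whole space. For linear $A$, Theorem 2.2 shows exactly how the answer changes.

**2. Existence theory.** From now on $X$ is infinite dimensional. Topological terms refer to the norm unless stated otherwise. Cones contain $0$ and need not be convex, and $\operatorname{cone}P=\{0\}\cup\mathbb R_+P$. For $F\subset X^*$, its annihilator in $X$ is $F_\perp$. Standard Banach space results are quoted from [5].

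Let $C^*$ be the dual cone of $C$. Fix $e\in\operatorname{int}C$ and let $B=\{\lambda\in C^*:\lambda(e)=1\}$, a compact convex set. For $\lambda\in Y^*$ and $w\in L$ write $\lambda w=\lambda\circ w\in X^*$, and put

$$R(w)=\{\lambda w:\lambda\in Y^*\},\qquad M(w)=R(Aw),$$
$$Q(w)=\{\lambda Aw:\lambda\in B\},\qquad \Gamma(w)=\operatorname{cone}Q(w).$$

The set on which $A$ is nondegenerate,
$$G=\{w\in L:0\notin Q(w)\},$$
is open. If $\Xi$ is upper semicontinuous with compact values in $X^*\setminus\{0\}$, then $\operatorname{cone}\Xi$ has closed graph. In particular, $\Gamma$ has closed graph over $G$. For $\zeta=(\mu,f)\in Y^*\times X^*$ we write $\zeta(w)=\mu w+f$.

**Definition 2.1.** A map $T:K\to2^L$ is *$C$-monotone* if $\langle w-w',x-x'\rangle\in C$ whenever $x,x'\in K$, $w\in T(x)$ and $w'\in T(x')$.

**Definition 2.2.** An *affine scalarization* of $A$ on $\Omega\subset G$ is a nonzero $\zeta\in C^*\times X^*$ with $\zeta(w)\in\Gamma(w)$ for all $w\in\Omega$.

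Thus $\mu w+f=\lambda Aw$, where $\lambda\in C^*$ may depend on $w$, but $\mu$ and $f$ may not.

**Definition 2.3.** A *null system* is a biorthogonal sequence $(e_k,e_k^*)$ in $X\times X^*$ with $e_k\to0$ weakly and $\sup_k\|e_k^*\|<\infty$. A map on a subset of $X$ is *coordinate continuous* if it is a continuous function of $(e_k^*(x))_k\in\ell^\infty$.

The first two lemmas are known. The first follows by separating $u(K-x_0)$ from $-\operatorname{int}C$.

**Lemma 2.1.** *Let $K$ be convex, $x_0\in K$ and $u\in L$. Then $\langle u,x-x_0\rangle\notin-\operatorname{int}C$ for all $x\in K$ if and only if $x_0$ minimizes $\lambda u$ on $K$ for some $\lambda\in B$.*

**Lemma 2.2** (Minty; see [12, Theorem 4]). *If $K$ is nonempty, weakly compact and convex, and $S:K\to2^{X^*}$ is monotone, then some $x_0\in K$ satisfies $\langle q,x-x_0\rangle\ge0$ for all $x\in K$ and $q\in S(x)$.*

**Lemma 2.3.** *Let $W\subset L$ be open, and let $\Lambda(w)\subsetneq X^*$, $w\in W$, be cones with closed graph over $W$. If $\zeta\ne0$ and $\zeta(w)\in\Lambda(w)$ on $W$, then $\zeta$ has no zero in $W$.*

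*Proof.* Suppose $\zeta(w)=0$. Then $\mu\neq0$, so every $q\in X^*$ equals $\mu d$ for some $d\in L$. For small $\delta>0$ we have $q=\delta^{-1}\zeta(w+\delta d)\in\Lambda(w+\delta d)$. Hence $\Lambda(w)=X^*$, a contradiction. □

The span of a compact subset of $X^*$ is $\sigma$-compact, so it has infinite codimension by Baire's theorem. Consequently:

$(*)$ *If $V\subset X^*$ is the span of a compact set, there is $d\in L$ with $\nu d\notin V$ for all $\nu\in Y^*\setminus\{0\}$.*

**Lemma 2.4.** *Fix a finite dimensional subspace $F_*\subset X^*$. Call a finite family $(v_l)_{l\in I}$ in $L$ generic if, for every $l$ and every $\nu\ne0$, the functional $\nu v_l$ lies outside the span $V_l$ of $F_*$ and all the spaces $R(w)$, $M(w)$ with $w\in\operatorname{conv}\{v_j:j\neq l\}$. Then generic families are dense in $L^I$.*

*Proof.* Let $N_l$ consist of the unit ball of $F_*$ and all $\lambda w$, $\lambda Aw$ with $\|\lambda\|\le1$ and $w$ as above. This set is compact, and $V_l$ is the set of finite sums of its elements.

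Fix $l$ and $k$, and consider the families for which some $\nu v_l$ with $\|\nu\|=1$ is a sum of $k$ elements of $N_l$. They form a closed set, since $A$ is continuous and all the parameters range over compact sets. This set has empty interior. Indeed, apply $(*)$ to $V_l+R(v_l)$ and replace $v_l$ by $v_l+\delta d$ with $\delta\neq0$, which leaves $V_l$ unchanged. Baire's theorem finishes the proof. □

**Lemma 2.5.** *Let $W\subset L$ be open and connected, and let $\Xi$ be upper semicontinuous on $W$ with compact values in $X^*\setminus\{0\}$. Call a segment $[v,v']\subset W$ $\Xi$-transversal if*
$$\nu(v'-v)\notin\Xi(w)\cup\{0\}\quad\text{for all }\nu\neq0\text{ and }w\in[v,v'].$$
*This property is open in $(v,v')$, and any two points of $W$ are joined by a finite chain of $\Xi$-transversal segments.*

*Proof.* Let $O$ be the set of $(w,d)\in W\times L$ with $\nu d\notin\Xi(w)\cup\{0\}$ for all $\nu\ne0$. Injectivity of $\nu\mapsto\nu d$ is an open condition. If $(w_k,d_k)\to(w,d)\in O$ and $\nu_kd_k\in\Xi(w_k)$, then $(\nu_k)$ is bounded, and a cluster point satisfies $\nu d\in\Xi(w)$, which is impossible. So $O$ is open, and the first assertion follows because segments are compact.

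Given $w$, choose $d$ with $(w,d)\in O$, by $(*)$. Fix a small $\delta>0$. For all $w'$ close enough to $w$, the segments $[w,w+\delta d]$ and $[w+\delta d,w']$ are transversal. Thus the classes of points joined by chains are open, and there is only one class. □

The next two lemmas use the familiar fact that an exposed point of a weakly compact set need not be strongly exposed. In the first, a continuous function of the minimizer makes a discrete choice depending on the functional that is minimized.

**Lemma 2.6.** *Assume that*

1° *$(e_k,e_k^*)$ is a null system, and all $e_k^*$ vanish on a finite dimensional subspace $E\subset X$;*

2° *$P\subset X^*$ is compact, and $p|_E\neq0$ for all $p\in P$;*

3° *$\Delta_0,\dots,\Delta_n\subset E^*$ are closed cones with intersection $\{0\}$.*

*Then there are a nonempty weakly compact convex set $K\subset E+\overline{\operatorname{span}}\{e_k\}$ and a coordinate continuous $g:K\to[0,n]$ with the following property. If $x$ minimizes some $p\in P$ on $K$, then $g(x)$ is an integer and $p|_E\notin\Delta_{g(x)}$.*

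*Proof.* If $P$ is empty, take $K=\{0\}$ and $g=0$. Otherwise give $E$ a Euclidean norm with unit ball $D$, and identify $E^*$ with $E$. Let $a_0=\min_{p\in P}\big|p|_E\big|>0$. By 3°, there is $\delta>0$ such that the closed sets
$$D_i=\{\xi\in\partial D:\operatorname{dist}(\xi,-\Delta_i)\ge\delta\}$$
cover $\partial D$. Take smooth functions $r_i:E\to[0,1]$ with zero sets $D_i$. Take also a smooth $\chi:\mathbb R\to[0,1]$, supported in $(1/4,2)$ and equal to $1$ on $[1/2,1]$. Put $\psi_{ik}=\chi(2^kr_i)$ for $k\ge0$.

Fix $0<\varepsilon<a_0\min\{1/3,\delta/2\}$. Since $e_k\to0$ uniformly on $P$, we can choose distinct members $e_{ik}$ of the sequence such that
$$\sum_{i,k}\|\psi_{ik}\|_{C^2(D)}\max_{p\in P}|p(e_{ik})|\le\varepsilon .$$
Let $v(\xi)=\xi+\sum_{i,k}\psi_{ik}(\xi)e_{ik}$. At each point at most $3(n+1)$ terms of the sum are nonzero. The series therefore converges uniformly after applying any functional, so $v$ is weakly continuous. By Krein's theorem, $K=\overline{\operatorname{conv}}\,v(D)$ is weakly compact.

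Let $p\in P$, $a=p|_E$ and $h=p\circ v$. On $D$ we have $|\nabla h-a|\le\varepsilon$ and $\|\nabla^2h\|\le\varepsilon$. Thus a minimizer of $h$ on $D$ satisfies $\xi=-\nabla h(\xi)/|\nabla h(\xi)|$. The inequality $\big|u/|u|-u'/|u'|\big|\le2|u-u'|/|u|$ gives, for minimizers $\xi$ and $\xi'$,
$$|\xi-\xi'|\le\frac{2\varepsilon}{a_0-\varepsilon}|\xi-\xi'|,\qquad \Big|\xi+\frac a{|a|}\Big|\le\frac{2\varepsilon}{a_0}<\delta .$$
Hence $\xi$ is unique, and $a\notin\Delta_i$ whenever $\xi\in D_i$. The minimizers of $p$ on $K$ form a weakly compact face, whose extreme points lie in $v(D)$ by Milman's theorem. So this face is $\{v(\xi)\}$.

Finally put $\rho_i(x)=\min\{1,\sup_k|e_{ik}^*(x)|\}$ and $g=\sum_{j=0}^{n-1}\rho_0\cdots\rho_j$. The number $\rho_i(v(\xi))$ is $0$ if $\xi\in D_i$ and $1$ otherwise. Hence $g(v(\xi))$ is the least $i$ with $\xi\in D_i$. □

**Lemma 2.7.** *Let $(e_k,e_k^*)$ be a null system, with all $e_k^*$ vanishing at $a,b\in X$. Let $\pi\in L(X,\mathbb R^2)$ satisfy $\pi a=(1,0)$, $\pi b=(0,1)$ and $\pi e_k=0$. Then there are a nonempty weakly compact convex set $K\subset\overline{\operatorname{span}}\{a,b,e_1,e_2,\dots\}$ and a coordinate continuous $\Phi:K\to[-1,1]^2$ such that*

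(i) *$(\Phi(x)-\Phi(x'))\cdot\pi(x-x')\ge0$ for all $x,x'\in K$;*

(ii) *no $x\in K$ maximizes $y\mapsto\Phi(x)\cdot\pi y$ on $K$.*

*Proof.* Let $\theta_k=(0.9)^k$, $z_k=\theta_ka+\theta_k^2b+e_k$ and
$$\Sigma=\Big\{t\in\ell^1:t_k\ge0,\ \sum t_k\le1\Big\},\qquad K=\Big\{\sum t_kz_k:t\in\Sigma\Big\}.$$
The set $\Sigma$ is weak\* compact and $z_k\to0$ weakly, so $K$ is weakly compact. For $x=\sum t_kz_k$ we have $t_k=e_k^*(x)$ and $\pi x=(\alpha,\beta)$, where $\alpha=\sum t_k\theta_k$ and $\beta=\sum t_k\theta_k^2$. Put $\tau=\alpha^2/\beta\le1$, with $\tau=0$ at $t=0$, and define
$$\Phi(x)=(\alpha,\tfrac14-\tau).$$

For $r>0$, splitting the sum at $\theta_k\le r$ gives $\alpha\le10r\|t\|_\infty+\beta/r$. Minimizing over $r$ yields $\tau\le40\|t\|_\infty$. So $\Phi$ is coordinate continuous, also at $t=0$. Since $\alpha=\sqrt{\tau\beta}$, assertion (i) follows from
$$(\alpha-\alpha')^2-(\tau-\tau')(\beta-\beta')=\big(\sqrt{\tau\beta'}-\sqrt{\tau'\beta}\big)^2.$$

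Suppose $x$ violates (ii), and put $y_k=\Phi(x)\cdot\pi z_k=\alpha\theta_k-(\tau-\frac14)\theta_k^2$. Then $t\neq0$, because $y_k>0$ when $t=0$. The maximum equals $\Phi(x)\cdot\pi x=\beta/4>0$. Hence $\sum t_k=1$, and $t$ is supported where $y_k$ is largest.

The function $\alpha\theta-(\tau-\frac14)\theta^2$ is strictly increasing or strictly concave for $\theta>0$. So the support of $t$ lies in $\{k,k+1\}$ for some $k$ with $t_k>0$. Then $\alpha\le\theta_k$ and $\tau\ge0.81$. As $0.56\cdot1.9>1$, we obtain
$$y_{k+1}-y_k=(\theta_k-\theta_{k+1})\big[(\tau-\tfrac14)(\theta_k+\theta_{k+1})-\alpha\big]>0,$$
a contradiction. □

We can now prove the main result. Recall that $X$ *fails the Schur property* if it contains a weakly null sequence of unit vectors.

**Theorem 2.1.** *Assume that*

1° *$X$ is a Banach space that fails the Schur property;*

2° *$Y$ is finite dimensional, and $C$ is a closed pointed convex cone with nonempty interior;*

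3° *$A:L(X,Y)\to L(X,Y)$ is continuous.*

*Then the following are equivalent.*

(a) *Problem* (P) *is solvable for every nonempty weakly compact convex $K$ and every upper semicontinuous $C$-monotone $T:K\to2^L$ with nonempty connected values.*

(b) *Problem* (P) *is solvable for every such $K$ and every single-valued continuous $C$-monotone $T:K\to L$ whose range is a bounded subset of a finite dimensional subspace.*

(c) *$A$ has an affine scalarization on each connected component of $G$.*

*Proof.* Clearly (a) implies (b).

Assume (c), and let $K,T$ be as in (a). If some $T(x_0)$ is not contained in $G$, then $x_0$ solves (P) by Lemma 2.1. Otherwise the connected set $T(K)$ lies in one component of $G$. Let $\zeta$ be an affine scalarization there. The map $\zeta\circ T$ is monotone; let $x_0$ be the point given for it by Lemma 2.2.

For $x\in K$, some $w\in T(x_0)$ satisfies $\langle\zeta(w),x-x_0\rangle\ge0$. Otherwise, by upper semicontinuity, the opposite strict inequality would hold on $T(x_0+s(x-x_0))$ for small $s>0$, contrary to the choice of $x_0$. By Lemma 2.3, $\zeta(w)=\lambda Aw$ with $\lambda\in C^*\setminus\{0\}$. Thus $\langle Aw,x-x_0\rangle\notin-\operatorname{int}C$, which proves (a).

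Now suppose that $A$ has no affine scalarization on a component $\Omega$ of $G$. We construct a counterexample to (b).

*Step 1: reduction to finitely many points.* Choose a point of $\Omega$ where $\dim M(w)$ is largest. On some open ball $U\subset\Omega$ around it, $\lambda\mapsto\lambda Aw$ maps a fixed subspace $N\subset Y^*$ isomorphically onto $M(w)$. So on $U$ the unit sphere $M_1(w)$ of $M(w)$ is upper semicontinuous, and $M$ has closed graph. Put
$$Z=\{\zeta\in Y^*\times X^*:\zeta(w)\in M(w)\text{ for all }w\in U\},\qquad Z(w)=\{\zeta(w):\zeta\in Z\}.$$
By Lemma 2.3, evaluation at any $w\in U$ is injective on $Z$. Hence $\dim Z<\infty$. The map
$$Q'(w)=\{q\in M_1(w):\operatorname{dist}(q,Z(w))=1\},\qquad w\in U,$$
has closed graph, and so is upper semicontinuous with compact, possibly empty, values.

Let $Z_0\subset Z$ be the closed convex cone of all $\zeta$ with $\zeta(w)\in\Gamma(w)$ on $\Omega$. It is pointed, because $\Gamma(w)$ is pointed and evaluation is injective. There is $c\in C$ such that $\mu(c)<0$ for all nonzero $(\mu,f)\in Z_0$. Indeed, if $Z_0\neq\{0\}$, take a compact convex base of $Z_0$. Its projection to $Y^*$ misses $C^*$ by our supposition, and strict separation gives $c$. If $Z_0=\{0\}$, take $c=0$.

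Put $Z_+=\{(\mu,f)\in Z:\mu(c)\ge0\}$, so that $Z_+\cap Z_0=\{0\}$. There are nonempty finite sets $J\subset\Omega$ and $J'\subset U$ such that

(I) if $\zeta\in Z_+$ and $\zeta(w)\in\Gamma(w)$ for all $w\in J$, then $\zeta=0$;

(II) if $\zeta\in Y^*\times X^*$ and $\zeta(w)\in M(w)$ for all $w\in J'$, then $\zeta\in Z$.

For (I), use compactness of the unit sphere of $Z_+$. For (II), note that each single condition $\zeta(w)\in M(w)$ defines a finite dimensional space.

Both properties survive small displacements of the points. For (I), this follows from compactness and the closed graph of $\Gamma$. In (II), the $\zeta$ in question correspond bijectively to those $(\mu,(\lambda_w))\in Y^*\times N^{J'}$ for which $\lambda_wAw-\mu w$ does not depend on $w\in J'$. The dimension of the solution space of this linear system cannot increase under small perturbations, and it is always at least $\dim Z$.

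*Step 2: a generic polygon.* By Lemma 2.5, there is a polygon with vertices $v_{-m},\dots,v_0,\dots,v_n$, where $m,n\ge1$, having the following properties:

- the edges from $v_{-m}$ to $v_0$ lie in $U$ and are $M_1$-transversal, and $v_{-m},\dots,v_0$ satisfy (II);
- all edges lie in $\Omega$ and are $Q$-transversal, and $v_1,\dots,v_n$ satisfy (I).

Here we use that $M_1$-transversality implies $Q$-transversality. These conditions are open. By Lemma 2.4 we may therefore take the vertices to be generic, with $F_*=\{f:(\mu,f)\in Z\text{ for some }\mu\}$.

Let $\omega:[-m,n]\to\Omega$ be the piecewise affine path with $\omega(l)=v_l$. Define
$$F=\Big\{\sum\nu_lv_l:\sum\nu_l=0\Big\},\qquad F'=F+Z(v_0)=\Big\{\sum\nu_lv_l+f:\Big(\sum\nu_l,f\Big)\in Z\Big\},$$
where $\nu_l\in Y^*$. Note that $\zeta(\omega(s))-\zeta(v_0)\in F$ for all $\zeta$ and $s$. We claim:

(1) $Q(w)\cap F=\emptyset$ for $w\in\omega([-m,n])$.

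(2) $Q'(w)\cap F'=\emptyset$ for $w\in\omega([-m,0])$.

(3) If $\zeta\in Z_+$ and $\zeta(v_0)\in\Gamma(v_j)+F$ for all $j>0$, then $\zeta=0$.

(4) If $q\in M(v_0)$ and $q\in M(v_i)+F'$ for all $i<0$, then $q\in Z(v_0)$.

Suppose $w\in[v_j,v_{j+1}]$ and $q=\sum\nu_lv_l+f\in M(w)$, with $\zeta=(\sum\nu_l,f)\in Z$. Genericity forces $\nu_l=0$ for $l\ne j,j+1$. Hence $q-\zeta(w)\in R(v_{j+1}-v_j)$. Taking $\zeta=0$, we obtain (1) from $Q$-transversality. If $j<0$, then also $q-\zeta(w)\in M(w)$, and $M_1$-transversality gives $q=\zeta(w)$. This proves (2).

For (3), write $\zeta(v_j)=p+\sum\nu_lv_l$ with $p\in\Gamma(v_j)$ and $\sum\nu_l=0$. Genericity gives $\nu_l=0$ for $l\neq j$, and then $\nu_j=0$. So (I) applies.

For (4), choose $q_i\in M(v_i)$ with $q_i-q\in F'$. By genericity, only $v_i$ and $v_0$ occur in the expression of $q_i-q$. Thus
$$q_i-q=\zeta_i(v_i)+\mu_i(v_i-v_0)$$
for some $\zeta_i\in Z$ and $\mu_i\in Y^*$. It follows that $q+\mu_i(v_i-v_0)\in M(v_i)$. Subtracting two of these relations and using genericity at $v_0$ shows that all $\mu_i$ have a common value $\mu$. By (II), $(\mu,q-\mu v_0)\in Z$, which proves (4).

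*Step 3: finite dimensional restrictions.* Let $V=F'+\sum_lM(v_l)$. By (1) and compactness, there is a finite dimensional $E\subset F_\perp$ on which no element of $Q(\omega([-m,n]))$ vanishes. Enlarge $E$ within $F_\perp$ so that every element of $V$ vanishing on $E$ lies in $F$. Using (2), choose $E'\subset F'_\perp$ in the same way for $Q'(\omega([-m,0]))$ and $F'$.

Let $\Delta_0=\{\zeta(v_0)|_E:\zeta\in Z_+\}$, a polyhedral and hence closed cone. By (3) and (4),
$$\Delta_0\cap\bigcap_{j=1}^n\operatorname{cone}Q(v_j)|_E=\{0\},\qquad\bigcap_{i=0}^m\operatorname{cone}Q'(v_{-i})|_{E'}=\{0\}. \tag{5}$$

Choose $\varphi_1,\varphi_2\in X^*$ vanishing on $E+E'$ and linearly independent modulo $F'$. Put $\pi=(\varphi_1,\varphi_2)$. For $y\in\mathbb R^2$ define $h_y\in L$ by $h_y(x)=(y\cdot\pi x)c$, and let $H=\{h_y:y\in[-1,1]^2\}$. After multiplying $\pi$ by a small positive number, the following hold:

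- $\omega([-m,n])+H\subset\Omega$ and $\omega([-m,0])+H\subset U$.
- No element of the compact set $P=Q(\omega([-m,n])+H)$ vanishes on $E$, and no element of the compact set $P'=Q'(\omega([-m,0])+H)$ vanishes on $E'$.
- The closed cones $\Delta_j=\operatorname{cone}Q(v_j+H)|_E$, $j\ge1$, and $\Delta_i'=\operatorname{cone}Q'(v_{-i}+H)|_{E'}$, $i\geq0$, satisfy $\bigcap_{j=0}^n\Delta_j=\{0\}$ and $\bigcap_{i=0}^m\Delta_i'=\{0\}$.

These follow from compactness and upper semicontinuity. For the last, common unit vectors for arbitrarily small $\pi$ would have a cluster point contradicting (5).

*Step 4: the set and the operator.* Choose $a,b\in F'_\perp$ with $\pi a=(1,0)$ and $\pi b=(0,1)$. Let $X_0\subset F'_\perp\cap\ker\pi$ be a closed subspace of finite codimension in $X$ that meets $E+E'+\operatorname{span}\{a,b\}$ only in $0$. By 1° and the Bessaga–Pełczyński selection principle, $X_0$ contains a normalized weakly null basic sequence. Its coefficient functionals extend to a bounded sequence in $X^*$ vanishing on $E+E'+\operatorname{span}\{a,b\}$.

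Split this null system into three infinite subsystems. Apply Lemma 2.6 to the first with $E,P,(\Delta_j)$, and to the second with $E',P',(\Delta'_i)$. Apply Lemma 2.7 to the third. We obtain
$$K_1\subset F_\perp\cap\ker\pi,\qquad K_2\subset F'_\perp\cap\ker\pi,\qquad K_3\subset F'_\perp,$$
and maps $g:K_1\to[0,n]$, $g':K_2\to[0,m]$, $\Phi:K_3\to[-1,1]^2$.

The set $K=K_1+K_2+K_3$ is weakly compact and convex. The functionals of each subsystem vanish on the other two summands. So for $x=x_1+x_2+x_3$, the values $g=g(x_1)$, $g'=g'(x_2)$ and $\Phi=\Phi(x_3)$ are well defined continuous functions of $x$. Set
$$T(x)=\omega\big(g-(1-g)_+\,g'\big)+h_\Phi .$$
This map is continuous, with bounded range in a finite dimensional subspace. Since $K\subset F_\perp$, all $\omega(s)$ agree on $K$. Hence, by Lemma 2.7(i),
$$\langle T(x)-T(x'),x-x'\rangle=\big[(\Phi(x_3)-\Phi(x_3'))\cdot\pi(x_3-x_3')\big]c\in C .$$

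*Step 5: there is no solution.* Suppose $x=x_1+x_2+x_3$ solves (P), and let $w=T(x)$. By Lemma 2.1, $x$ minimizes some $p\in Q(w)\subset P$ on $K$. Each $x_i$ then minimizes $p$ on $K_i$.

On $K_1$, Lemma 2.6 shows that $j=g(x_1)$ is an integer and $p|_E\notin\Delta_j$. If $j\ge1$, then $w\in v_j+H$, whence $p|_E\in\Delta_j$. Therefore $j=0$, $p|_E\notin\Delta_0$, and $w\in\omega(-g'(x_2))+H\subset U$.

Let $\zeta(w)$, with $\zeta=(\mu,f)\in Z$, be a point of $Z(w)$ nearest to $p$. It lies in $F'+\operatorname{span}\{\varphi_1,\varphi_2\}$, so it vanishes on $K_2$. Suppose $p\neq\zeta(w)$. Then
$$q=\frac{p-\zeta(w)}{\|p-\zeta(w)\|}\in Q'(w)\subset P',$$
and $x_2$ minimizes $q$ on $K_2$. By Lemma 2.6, $i=g'(x_2)$ is an integer and $q|_{E'}\notin\Delta_i'$. This contradicts $w\in v_{-i}+H$. So $p=\zeta(w)$.

Now $\zeta(v_0)|_E=p|_E\notin\Delta_0$, and hence $\mu(c)<0$. On $K_3$ we have $p(y)=\mu(c)\,\Phi(x_3)\cdot\pi y$. Thus $x_3$ maximizes $y\mapsto\Phi(x_3)\cdot\pi y$ on $K_3$, contrary to Lemma 2.7(ii). □

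Assumption 1° cannot be dropped. In a Schur space weakly compact sets are norm compact, and the argument of [1, Theorem 2.1] gives (b) for every continuous $A$.

**Corollary 2.1.** *Let $X$ fail the Schur property, $Y=\mathbb R$ and $C=\mathbb R_+$. A continuous $A:X^*\to X^*$ satisfies* (a) *if and only if, on each component of $\{w:Aw\ne0\}$, it has one of the forms*
$$Aw=a(w)(w-w_*)\qquad\text{or}\qquad Aw=a(w)f.$$
*Here $a>0$, and $w_*,f\in X^*$ depend only on the component.*

*Proof.* By Lemma 2.3, condition (c) says that $Aw$ is a positive multiple of $\mu w+f$ on the component. The two forms correspond to $\mu>0$ and $\mu=0$. □

**Corollary 2.2.** *In the setting of Corollary 2.1, a bounded linear $A$ satisfies* (a) *if and only if $A=aI$ with $a>0$, or $\operatorname{rank}A\le1$.*

*Proof.* These operators have the required form. Conversely, let $A$ satisfy (a) and have rank at least two. Then $G=X^*\setminus\ker A$ is connected, and the second form is impossible. Comparing the first form at $w$ and $-w$ gives $w_*\in\mathbb Rw$ for every $w\in G$, so $w_*=0$. Every nonzero vector is then an eigenvector. Hence $A=aI$, and $a>0$. □

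So even a small rank one perturbation of the identity destroys solvability. This changes when $T$ is monotone on the whole space. The existence part below is Brézis's pseudomonotonicity argument [2], and the example in Case 1 is of the kind found in [6].

**Theorem 2.2.** *Let $X=X^*$ be an infinite dimensional Hilbert space, $Y=\mathbb R$, $C=\mathbb R_+$, and let $A$ be bounded and linear. The following are equivalent.*

(a) *Problem* (P) *is solvable for every nonempty closed bounded convex $K$ and every continuous monotone $T:X\to X$ that is bounded on bounded sets.*

(b) *Either $A-aI$ is compact for some $a>0$, or $\operatorname{rank}A\le1$.*

*Proof.* Assume (b). By Corollary 2.2 and scaling, we may suppose that $A-I$ is compact. For each nonempty finite set $i\subset K$, let $x_i$ solve (P) on $\operatorname{conv}i$, by the finite dimensional theorem of [8]. Along a subnet, $x_i\to x$ and $Tx_i\to w$ weakly. Then $(A-I)Tx_i\to(A-I)w$ in norm.

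For each $y\in K$ we eventually have $\langle ATx_i,x_i-y\rangle\le0$. Taking $y=x$ and using monotonicity, we get $\langle Tx_i,x_i-x\rangle\to0$. It follows that $\langle w-Ty,x-y\rangle\ge0$ for all $y\in X$, so $w=Tx$ by continuity. Thus
$$\langle ATx,x-y\rangle=\lim\langle ATx_i,x_i-y\rangle\le0\quad\text{for all }y\in K.$$

Now suppose (b) fails. Let $\Lambda\subset\mathbb R^2$ be the set of limits of $(\langle w_k,x_k\rangle,\langle Aw_k,x_k\rangle)$, where $(x_k)$ and $(w_k)$ are weakly null. It is a linear subspace: two pairs of sequences can be added after thinning out the second pair so that the cross terms tend to zero. An orthonormal sequence shows that $\Lambda$ contains some $(1,a)$. If $\Lambda=\mathbb R(1,a)$, the choice $x_k=(A-aI)w_k$ shows that $A-aI$ is compact, so $a\le0$. Otherwise $\Lambda=\mathbb R^2$. In both cases $(1,d)\in\Lambda$ for some $d\le0$.

We claim that every closed subspace $X_0$ of finite codimension contains two bounded orthogonal sequences $(x_k)$, $(w_k)$ with
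$$\langle w_k,x_j\rangle=\delta_{kj},\qquad\langle Aw_k,x_j\rangle=d\,\delta_{kj}. \tag{6}$$
Start with sequences that realize $(1,d)$. Inductively project sufficiently late terms onto the part of $X_0$ orthogonal to all previously chosen $x_j,w_j,Aw_j,A^*x_j$, and rescale. This gives (6), except that $\langle Aw_k,x_k\rangle=d+\varepsilon_k$ with $\varepsilon_k\to0$. Passing to a subsequence, either all $\varepsilon_k$ vanish, or the ratios $r_k=\varepsilon_{2k}/\varepsilon_{2k-1}$ satisfy $|r_k|\le1/2$. In the latter case the sequences
$$w_{2k-1}+w_{2k},\qquad (x_{2k}-r_kx_{2k-1})/(1-r_k)$$
prove the claim.

*Case 1: $d<0$.* Identify $\ell^2$ isometrically with $L^2(0,1)$, and put $\Psi(t)(s)=st(s)+(1-s)/2$. With $t(x)=(\langle w_k,x\rangle)_k$, define
$$K=\Big\{\sum t_kx_k:\|t\|_2\le1\Big\},\qquad Tx=\sum_k\Psi(t(x))_k\,w_k .$$
Then $T$ is continuous, affine and monotone on $X$. By (6), the coordinate vector $t$ of a solution maximizes $\langle\Psi(t),\cdot\rangle$ on the unit ball. So $\Psi(t)=\kappa t$ with $\kappa\ge0$, and $\|t\|_2=1$ if $\kappa>0$. This gives
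$$t(s)=\frac{1-s}{2(\kappa-s)}.$$
This function is not in $L^2$ for $0\le\kappa<1$, and has norm at most $1/2$ for $\kappa\ge1$. Hence there is no solution.

*Case 2: $d=0$.* Since $\operatorname{rank}A\ge2$, there are $p,q,u,v\in X$ with
$$\langle Ap,u\rangle=\langle Aq,v\rangle=1,\qquad\langle Ap,v\rangle=\langle Aq,u\rangle=0.$$
Take $X_0$ orthogonal to $p,Ap,Aq,u,v,A^*u,A^*v$. Let $z_k=\theta_ku+\theta_k^2v+x_k$, where $\theta_k$ decreases strictly to $0$ and is small enough that $|\langle p,z_k\rangle|\le1$. Put $K=\{\sum t_kz_k:t\in\Sigma\}$, with $\Sigma$ as in Lemma 2.7.

The sum $\rho(x)=\sum_k(4\langle w_k,x\rangle-1)_+^2$ is locally finite. Let $T$ be the gradient of the convex $C^1$ function
$$\tfrac12\big(\langle p,x\rangle+\rho(x)\big)_+^2+\langle q-p,x\rangle .$$
Then $T$ is continuous, monotone and bounded on bounded sets. Moreover, $Tx$ equals $q+\gamma(x)p$ plus a finite combination of the $w_k$, where $\gamma(x)=(\langle p,x\rangle+\rho(x))_+-1$. Therefore
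$$\langle ATx,z_k\rangle=\theta_k^2+\gamma(x)\theta_k .$$

Suppose $x=\sum t_kz_k$ is a solution. Then $t$ minimizes $s\mapsto\sum s_k(\theta_k^2+\gamma(x)\theta_k)$ on $\Sigma$. If $\gamma(x)\ge0$, this forces $x=0$, whereas $\gamma(0)=-1$. If $\gamma(x)<0$, the minimum is negative, so $\sum t_k=1$ and at most two $t_k$ are nonzero. Since $t_k=\langle w_k,x\rangle$, we get $\rho(x)\ge2$, and hence $\gamma(x)\ge0$. Both alternatives are contradictory. □

**Résumé substantiel en français.** Soient $X$ un espace de Banach sans la propriété de Schur, $Y$ un espace de dimension finie, $C\subset Y$ un cône convexe fermé saillant d'intérieur non vide, et $A:L(X,Y)\to L(X,Y)$ une application continue. Notons $G$ l'ouvert des $w$ tels que $\lambda Aw\ne0$ pour tout $\lambda\in C^*\setminus\{0\}$.

Le théorème 2.1 établit l'équivalence de deux propriétés. La première est que le problème (P) admet une solution pour tout convexe faiblement compact non vide $K$ et toute application $T$ définie sur $K$, $C$-monotone, semi-continue supérieurement et à valeurs connexes non vides. La seconde est que, sur chaque composante connexe de $G$, il existe un couple non nul $(\mu,f)\in C^*\times X^*$ vérifiant
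$$\mu w+f\in\{\lambda Aw:\lambda\in C^*\}.$$

Pour $Y=\mathbb R$ et $A$ linéaire, on obtient les homothéties de rapport positif et les opérateurs de rang au plus un. Si de plus $X$ est hilbertien et si l'on se limite aux opérateurs $T$ continus, monotones sur $X$ et bornés sur les bornés, il faut ajouter exactement les perturbations compactes de ces homothéties (théorème 2.2).
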